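# Zero-Shot Domain Adaptation with Learned Projections: Minimax Rates for the Multi-View Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor trained on source domains can use features that occur only in a target domain, provided unlabeled data tie those features to shared ones. Blitzer, Foster and Kakade bounded the target risk of such *zero-shot* transfer when a lossless projection is known exactly on every domain and each source satisfies certain rank conditions.

This work gives a multi-source bound in which every projection is learned from finitely many unlabeled two-view examples. The rank conditions are replaced by identifiability, and the projections may be slightly lossy. The earlier bound is recovered, with constant one, as the unlabeled sample grows. When the reduction is made on the target, we prove a matching lower bound for a broad family of source designs, which determines the minimax risk up to universal constants. We also show that plugging sample canonical directions into the earlier estimator can fail completely at sample sizes where the minimax risk tends to zero.

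## 1. Introduction

Labels are often plentiful in one domain and absent in another. Suppose we have rated reviews of hotels and wish to rate reviews of cameras. No labeled example contains the word *blurry*. Unlabeled camera reviews, however, show that it appears in the same contexts as *disappointing*, whose weight the hotel reviews can teach us.

Blitzer et al. [2009] turned this reasoning into a theorem. They assume that each domain has a projection which preserves the regression function. Their main result (their Theorem 6) states, in their notation, that $n$ labeled source examples give

$$\mathbb E[\mathrm{Risk}_t]\le \operatorname{tr}(\widehat\Sigma_{\mathcal S}^{-1}\Sigma_t)/n. \tag{1}$$

Here $\widehat\Sigma_{\mathcal S}$ is the source covariance after transfer to the reduced target space. The transfer matrices must have full row rank, and the projections must be known exactly.

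In practice the projections come from canonical correlation analysis (CCA) on a finite sample. Transfer inverts the part of the projection that lies on the shared features. If that part is small, an estimate that is accurate overall may be mostly noise exactly where it is inverted.

We give an algorithm and a risk bound that account for this (Theorem 7), together with a lower bound (Theorem 10). To illustrate, let each of two target views have $p$ features, of which $q$ are shared with the source. Suppose there are $k$ canonical correlations, all of constant size, and that unit vectors in the canonical subspaces have norm at least $\gamma$ on the shared features. Under the conditions of Corollary 6, the minimax risk with order $m$ unlabeled examples is, up to constants,

$$\min\left\{1,\ \frac pm+\frac{k}{\gamma^2}\left(\frac1n+\frac1m\right)\left(1+\frac{q}{m\gamma^2}\right)\right\}. \tag{2}$$

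An analysis with known projections sees only the term $k/(n\gamma^2)$. When labels are plentiful, (2) says that order $p+\sqrt{kq}/\gamma^2$ unlabeled examples are necessary and sufficient for small constant risk.

### 1.1. Related Work

The closest results are those of Blitzer et al. [2009, 2011], whose bounds take the projections as given. Xie et al. [2021] analyze pretraining under covariate shift, assuming unlimited unlabeled data. Minimax analyses of linear regression under shift [Lei et al., 2021, Liu et al., 2025] constrain the parameter to a known ellipsoid. Tang et al. [2024] analyze regression on principal components estimated from the source. In these last three settings, weights on features unseen in the source cannot be learned.

Finite unlabeled samples have been studied without shift, for example by Lee et al. [2021], and Ma and Li [2020] give minimax rates for CCA itself. Treating the CCA error as an arbitrary perturbation multiplies the term $p/m$ by $\gamma^{-2}$. Equation (2) shows that this loss is avoidable.

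Several of our ingredients are borrowed. Regressing auxiliary outputs on features comes from Blitzer et al. [2006] and Ando and Zhang [2007]. Using one estimate as an instrument for an independent one is the split-sample idea of Angrist and Krueger [1995]. Schur et al. [2026] use it in a two-sample form close to ours. The last factor of (2) resembles the variance inflation caused by many weak instruments, where a square-root threshold is also known [Bekker, 1994, Chao and Swanson, 2005, Mikusheva and Sun, 2022]. The nearest formula is that of Wu et al. [2024], which is asymptotic and assumes a fixed number of regressors and Gaussian errors of known covariance. Our bounds are finite-sample, with constants free of every dimension and condition number. Finally, Lemma 8 rests on the orthogonality of principal minors, as used by Bordenave et al. [2022].

## 2. The Setting

Inputs lie in a finite-dimensional space $\mathcal X$. On domain $d$, write $X=P_d^\top X_d$, where $X_d\in\mathbb R^{p_d}$ lists coordinates in the subspace spanned by that domain. Thus $\Sigma_d=\mathbb E[X_dX_d^\top]$ is invertible. With $\|v\|_M^2=v^\top Mv$, the risk of $b$ on a target $t$ is

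$$\mathrm{Risk}_t(b)=\|P_t(b-\beta)\|_{\Sigma_t}^2 .$$

The labeled inputs from all sources are fixed and form the rows of a matrix $\mathbf X$. Put $G=\mathbf X^\top\mathbf X$.

**Assumption 1.** *(Common Predictor) One vector $\beta$ gives the regression function on every domain. The labels are $y=\mathbf X\beta+\xi$, where $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top\preceq I$, and $\xi$ is independent of the unlabeled data.*

Let $\mathcal T$ be the set of domains on which we reduce dimension. It contains the targets and may contain any of the sources. Let $P$ stack the matrices $P_d$ for $d\in\mathcal T$. Directions annihilated by both $\mathbf X$ and $P$ affect neither labels nor risks, so we remove them from $\mathcal X$.

For $d\in\mathcal T$, the input splits into two views, $X_d=(X^{(1)},X^{(2)})$, and $\Sigma_d$ has corresponding blocks $\Sigma_{ij}$. Let $D$ be the block-diagonal matrix of all within-view covariances.

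**Assumption 2.** *(Approximate Reduction) There are subspaces $\mathcal U_d\subset\mathbb R^{p_d}$, with product $\mathcal U$, such that $\|P\beta\|_D\le B$ and $\min_{u\in\mathcal U}\|P\beta-u\|_D\le\delta$.*

In Blitzer et al. [2009], $\delta=0$ and $\mathcal U_d$ is the known space of linear predictors that factor through the projection on domain $d$.

### 2.1. Learning the Multi-View Reduction

Following Foster et al. [2008], we take $\mathcal U_d$ to be spanned by the canonical directions.

**Assumption 3.** *(Two Views) For some $\kappa\ge1$ and every $d\in\mathcal T$:*

- *$\mathcal U_d=\operatorname{range}(\Sigma_{11}^{-1}\Sigma_{12})\times\operatorname{range}(\Sigma_{22}^{-1}\Sigma_{21})\neq\{0\}$, and every nonzero canonical correlation is at least $\lambda$.*
- *$X_d$ is centered, and $\mathbb E\exp\big((u^\top X_d)^2/(\kappa\|u\|_{\Sigma_d}^2)\big)\le2$ for all $u\ne0$.*
- *$\mathbb E[X^{(2)}|X^{(1)}]$ is linear and $\operatorname{Cov}(X^{(2)}|X^{(1)})\preceq\kappa\Sigma_{22}$. The same holds with the views exchanged.*

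Centered Gaussian inputs satisfy the last two items with a universal $\kappa$. The learner knows $\lambda$, $B$ and $\delta$, but not the covariances, subspaces or ranks. Below, $c$ and $C$ are positive constants depending only on $\kappa$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

We have $5m$ independent unlabeled examples from each $d\in\mathcal T$, split into five equal batches. Set

$$\varepsilon=1/(\lambda\sqrt m).$$

On the first batch, compute the second moment matrix $\widehat\Sigma_d$ and run CCA. Keep the canonical variables, normalized to unit sample second moment, whose correlation exceeds $\lambda/2$. On each of the next two batches, regress the retained variables of view 2 on view 1. On each of the last two, do the reverse.

Arranging the regression coefficients block-diagonally, with one block per view and domain, gives two matrices $\Theta_1$ and $\Theta_2$. Let $\widehat D$ be twice the first-batch estimate of $D$. The regressions are useful because their errors are centered, whatever small error CCA has made.

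**Definition.** A random matrix is an *$\eta$-noise* if it equals $NZ$, where $N$ is fixed, $\|N\|\le\eta$, and $Z$ has independent centered rows with covariances at most $I$.

**Lemma 4.** *(Unbiased Bases) Suppose Assumption 3 holds and $m\ge C\max_dp_d/\lambda^2$. There is an event $\mathcal E$, determined by the first batches and the regressors, with $\Pr[\mathcal E^c]\le10|\mathcal T|e^{-cm\lambda^2}$, on which:*

- *$D\preceq\widehat D\preceq4D$ and $0.9\Sigma_d\preceq\widehat\Sigma_d\preceq1.1\Sigma_d$.*
- *Conditionally on those data, $\widehat D^{1/2}\Theta_iM=U+E_i$ for $i=1,2$. Here $M$ is fixed and invertible, $U$ is a fixed orthonormal basis of $\widehat D^{1/2}\mathcal U$, and $E_1,E_2$ are independent $C\varepsilon$-noises. All these matrices are block diagonal.*

*Proof.* By sub-Gaussian covariance concentration [Vershynin, 2018, Theorem 4.6.1], the second moment matrix of a batch lies between $(1\pm\lambda/10)\Sigma_d$ with probability at least $1-2e^{-cm\lambda^2}$. Let $\mathcal E$ be the event that this holds for every batch. The first item follows.

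Fix a domain, choose coordinates with $\Sigma_{11}=I$ and $\Sigma_{22}=I$, and let $k=\operatorname{rank}\Sigma_{12}$. Since $\|\Sigma_d\|\le2$, we have $\|\widehat\Sigma_{12}-\Sigma_{12}\|\le\lambda/5$. The first $k$ sample correlations are therefore at least $0.8\lambda/1.1$, and the others at most $0.2\lambda/0.9$. Exactly $k$ are retained.

Let $\Phi$ hold the retained directions of view 2. Then $\|\Phi\|\le0.9^{-1/2}$, and the CCA equations give $\sigma_{\min}(\widehat\Sigma_{12}\Phi)\ge\sqrt{0.9}\,(0.8\lambda/1.1)$. Hence $\Theta=\Sigma_{12}\Phi$ satisfies $\sigma_{\min}(\Theta)\ge\lambda/3$, and its range is exactly that of $\Sigma_{12}$.

A regression with design $\mathbf X_1$ returns $\Theta+\mathbf X_1^+R$. Given the design, the rows of $R$ are independent and centered, with covariances at most $2\kappa I$. Take $M=(\Theta^\top\widehat D\Theta)^{-1/2}$ on this block. Since $\|M\|\le3/\lambda$ and $\|\widehat D^{1/2}\mathbf X_1^+\|\le C/\sqrt m$, the error $\widehat D^{1/2}\mathbf X_1^+RM$ is a $C\varepsilon$-noise. The other view is symmetric. Different blocks use different examples, so the assembled errors are also $C\varepsilon$-noises. □

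## 3. Transfer Learning

We first treat known projections, which gives a benchmark. We then state the rate for a single source, and finally give the general algorithm and its analysis.

### 3.1. Transfer with Known Projections

Let $F=D^{1/2}P$ and let $U$ be an orthonormal basis of $D^{1/2}\mathcal U$. For a tolerance $\tau>0$, define

$$\Gamma=(G+\tau^{-2}F^\top F)^{-1},\qquad S=\tau^{-2}F\Gamma F^\top,\qquad W=\tau^{-2}(I-S),$$

$$J=U^\top WU,\qquad K=G+\tau^{-2}F^\top(I-UU^\top)F.$$

Then $0\preceq S\preceq I$, and completing squares gives

$$v^\top Wv=\min_b\{|\mathbf Xb|^2+\tau^{-2}|Fb-v|^2\},\qquad b^\top Kb=|\mathbf Xb|^2+\tau^{-2}\min_{u\in\mathcal U}\|Pb-u\|_D^2. \tag{3}$$

So $W$ is the information in the labels, capped at $\tau^{-2}$ in each direction, and $J$ is its restriction to the reduced space. The Woodbury identity gives

$$K^{-1}=\Gamma+\tau^{-4}\Gamma F^\top UJ^{-1}U^\top F\Gamma. \tag{4}$$

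**Definition.** The problem is *identifiable* if no $b\ne0$ satisfies both $\mathbf Xb=0$ and $Pb\in\mathcal U$.

By (3), this is equivalent to invertibility of $K$, and also of $J$. It is necessary for transfer to all of $\mathcal T$, since small multiples of an offending $b$ cannot be told apart. Unlike the rank conditions behind (1), it lets several sources jointly determine a target that none determines alone.

**Theorem 5.** *(Known Projections) Suppose Assumptions 1 and 2 hold.*

- *If the problem is identifiable and $\tau\ge\delta$, then $\tilde\beta=K^{-1}\mathbf X^\top y$ satisfies*
$$\mathbb E[\mathrm{Risk}_t(\tilde\beta)]\le\mathcal V_t:=\operatorname{tr}(\Sigma_tP_tK^{-1}P_t^\top).$$
- *Under the hypotheses of (1), with $\mathcal T$ consisting of $t$ and all sources, the problem is identifiable and $\lim_{\tau\to0}\mathcal V_t$ is at most the right side of (1).*

*Proof.* Let $r=(I-UU^\top)F\beta$, so that $rr^\top\preceq\tau^2(I-UU^\top)$. The vector $K(\tilde\beta-\beta)=\mathbf X^\top\xi-\tau^{-2}F^\top r$ then has second moment at most $K$. This proves the first claim.

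Let $\mathcal L=\{b:Pb\in\mathcal U\}$. Blitzer et al. [2009] show three facts under their hypotheses. Their linear estimator of $P_t\beta$ is unbiased for all $\beta\in\mathcal L$. Its risk equals the right side of (1) at unit noise variance. On $\mathcal L$, each source predictor is a linear function of $P_t\beta$.

If $b\in\mathcal L$ and $\mathbf Xb=0$, the first fact gives $P_tb=0$ and the third gives $Pb=0$. So $b=0$. As $\tau\to0$, block inversion shows that $K^{-1}$ tends to the covariance, at unit noise, of least squares restricted to $\mathcal L$. The Gauss–Markov theorem finishes the proof. □

### 3.2. Training with a Single Source

Let $A$ be a sufficiently large universal constant. Call an instance *standard* if:

- $\mathcal T=\{t\}$, $P=I$, and the target is centered Gaussian with $p$ features per view and $I\preceq D\preceq AI$;
- there are exactly $k\ge2$ nonzero canonical correlations;
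- Assumptions 1–3 hold with $\delta=0$, $\lambda\le1/2$ and standard Gaussian label noise.

Suppose the source sees $q$ features of each view, and $G$ is $n$ times the projection onto them. Say the *coupling* is at least $\gamma$ if every unit vector in either view's canonical subspace has norm at least $\gamma$ on these shared features.

**Corollary 6.** *(Minimax Rate) Let $2k\le q\le p/2$ and $0<\gamma\le A^{-1/2}$. For all $m$ and $n$, over standard instances with coupling at least $\gamma$,*

$$\inf_{\hat\beta}\sup\mathbb E[\mathrm{Risk}_t(\hat\beta)]\asymp\min\left\{B^2,\ \frac{B^2p}{m\lambda^2}+\frac{k}{\gamma^2}\Big(\frac1n+\frac{B^2}{m\lambda^2}\Big)\Big(1+\frac{q}{m\lambda^2\gamma^2}\Big)\right\},$$

*where $\asymp$ denotes equality up to universal constant factors.*

The vocabulary size $p$ is never multiplied by $\gamma^{-2}$. On the other hand, when $m\lambda^2\gamma^2\ll q$, a shortage of unlabeled data makes every label less useful.

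*Proof.* For $m\ge Cp/\lambda^2$, apply Theorem 10 below. Each view has $q$ nonzero weights, all equal to $w=(1/n+\varepsilon^2B^2)^{-1}$, and we take $\mu_j=A\gamma^2w$. For smaller $m$, the right side has order $B^2$. The zero predictor attains this order. The lower bound follows from the case $m=\lceil Cp/\lambda^2\rceil$, since discarding data cannot help. □

The obvious estimator can fail even when this rate tends to zero.

**Example 1.** *(Failure of Plugging In)* Let $X^{(1)}\sim N(0,I_{2q})$, and let $X^{(2)}$ be the scalar $\frac12u^\top X^{(1)}+N(0,\frac34)$. The shared features are $X^{(2)}$ and the first $q$ coordinates of $X^{(1)}$, with $G$ as above. Let $\beta=(u,0)$, where $|u|=1$ and the shared part has norm $|u_{\rm sh}|=q^{-1/4}$. Take $m=\lceil q^{5/4}\rceil$ and let $q\to\infty$.

The sample canonical direction of view 1 is proportional to $\theta=u+e$. Given the unlabeled design $\mathbf X_1$, we have $e\sim N(0,3(\mathbf X_1^\top\mathbf X_1)^{-1})$. With probability tending to one, $|\theta|\le2$ and $|\theta_{\rm sh}|\ge cq^{-1/8}$.

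With this direction plugged in, the single-source estimator of Blitzer et al. [2009] fits the shared weights by least squares. Its mean given the unlabeled data is $(\alpha\theta,0)$, where

$$|\alpha|=|\theta_{\rm sh}^\top u_{\rm sh}|/|\theta_{\rm sh}|^2\le Cq^{-1/8}.$$

By Jensen's inequality its expected risk is at least $1-o(1)$ for every $n$, and the zero predictor has risk $1$. In contrast, bound (7) below, with $\tau=\varepsilon$ and $n\ge m$, is $O(q^{-1/4})$.

### 3.3. Training with Multiple Sources

The failure in Example 1 comes from the denominator $|\theta_{\rm sh}|^2$, which includes the squared estimation error. We avoid it by multiplying two independent estimates.

Compute $F$, $\Gamma$ and $W$ with $\widehat D$ in place of $D$. Put $U_i=\widehat D^{1/2}\Theta_i$ and $z=\tau^{-2}F\Gamma\mathbf X^\top y$, and let

$$\hat a=(U_1^\top WU_2)^{-1}U_1^\top z,\qquad\beta^\circ=\Gamma\big(\mathbf X^\top y+\tau^{-2}F^\top U_2\hat a\big). \tag{5}$$

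For target $t$, output $\hat\beta=\beta^\circ$ if the inverse exists and $\|P_t\beta^\circ\|_{\widehat\Sigma_t}\le4B$. Otherwise output $0$. The labeled data enter only through $G$ and $\mathbf X^\top y$.

The matrices in the next statement are the deterministic ones of Section 3.1.

**Theorem 7.** *(Multi-Source Generalization with Learned Projections) Suppose Assumptions 1–3 hold, the problem is identifiable, $m\ge C\max_dp_d/\lambda^2$, and $\tau\ge\max\{\varepsilon B,2\delta\}$. Let $\mathcal E$ be the event of Lemma 4, and let*

$$\Lambda=\operatorname{tr}W\operatorname{tr}J^{-2}+(B^2+\operatorname{tr}J^{-1})\big(\operatorname{tr}S^2+\|W\|\operatorname{tr}J^{-1}\big).$$

*Then for every $t\in\mathcal T$,*

$$\mathbb E[\mathrm{Risk}_t(\hat\beta)\mathbf 1_{\mathcal E}]\le\big(\sqrt{\mathcal V_t}+C\varepsilon\sqrt\Lambda\big)^2, \tag{6}$$

$$\mathbb E[\mathrm{Risk}_t(\hat\beta)\mathbf 1_{\mathcal E}]\le C\min\big\{B^2,\ \tau^2\operatorname{tr}S+\operatorname{tr}J^{-1}+\varepsilon^2\operatorname{tr}W\operatorname{tr}J^{-2}\big\}. \tag{7}$$

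*For Gaussian inputs, (7) holds without the indicator.*

To compare with (1), take $\delta=0$ and $\tau=B\sqrt\varepsilon$, and let $m\to\infty$. By (3), $J$ increases as $\tau$ decreases, while $\varepsilon^2\|W\|\to0$. So $\varepsilon^2\Lambda\to0$, and by Theorem 5 the limit of (6) is at most the bound (1) whenever the latter applies.

In (7), the first term is the error of the learned subspace in directions that labels do not correct. The second is the cost of transfer. The third is the cost of not knowing which combinations of shared features are informative.

The proof must invert a perturbed matrix whose perturbation need not be small in operator norm. We control its determinant instead.

**Lemma 8.** *(Random Inverses) Let $E$ be an $\eta$-noise, and let $M$ be fixed with $ME$ square. Let $\Omega(M)$ be the event that $\eta^2\|M\|_F^2\le\frac12$ and $\det(I+ME)\ge\frac12$. Then $\Pr[\Omega(M)^c]\le8\eta^2\|M\|_F^2$, and for all fixed $L$ and $R$,*

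$$\mathbb E\big[\|LE(I+ME)^{-1}R\|_F^2\,\mathbf 1_{\Omega(M)}\big]\le48\,\eta^2\|L\|_F^2\|R\|_F^2.$$

*Proof.* Both claims are trivial if $\eta^2\|M\|_F^2>\frac12$. Otherwise, absorbing $N$ into $M$ and $L$, we may take $E=Z$, $\eta=1$ and $f=\|M\|_F^2\le\frac12$. Write $Z_i$ for the rows of $Z$ and $M_j$ for the columns of $M$. Expanding $\det(I+ZM)$ in principal minors gives

$$\det(I+MZ)=\sum_{\mathcal I}d_{\mathcal I},\qquad d_{\mathcal I}=\det[\langle Z_i,M_j\rangle]_{i,j\in\mathcal I},\qquad d_\emptyset=1.$$

Each $d_{\mathcal I}$ is linear in every row indexed by $\mathcal I$ and involves no other row. Distinct terms are therefore orthogonal in $L^2$.

For $|\mathcal I|=r$, the minor is the inner product of $\bigotimes_{i\in\mathcal I}Z_i$ with $\sum_\pi\operatorname{sgn}(\pi)\bigotimes_{i\in\mathcal I}M_{\pi(i)}$. The first tensor has second moment at most $I$. The squared norm of the second is $r!$ times a Gram determinant. By Hadamard's inequality,

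$$\mathbb Ed_{\mathcal I}^2\le r!\prod_{j\in\mathcal I}|M_j|^2. \tag{8}$$

Summing gives $\mathbb E(\det(I+MZ)-1)^2\le\sum_{r\ge1}f^r\le2f$. Chebyshev's inequality proves the first claim.

Now replace $M$ by $M+xv\ell^\top$ and differentiate at $x=0$. The determinant has derivative $\ell^\top Z\operatorname{adj}(I+MZ)v$. The derivatives of the $d_{\mathcal I}$ remain orthogonal. Each is a sum of $r$ determinants in which one $M_j$ is replaced by $\ell_jv$. By (8) and Cauchy–Schwarz,

$$\begin{aligned}\mathbb E\big(\ell^\top Z\operatorname{adj}(I+MZ)v\big)^2&\le\sum_{r\ge1}r\cdot r!\sum_{|\mathcal I|=r}\sum_{j\in\mathcal I}\ell_j^2|v|^2\prod_{i\in\mathcal I\setminus\{j\}}|M_i|^2\\&\le|\ell|^2|v|^2\sum_{r\ge1}r^2f^{r-1}\le12|\ell|^2|v|^2.\end{aligned}$$

On $\Omega(M)$, dividing by the squared determinant costs a factor of at most 4. Sum over the rows $\ell$ of $L$ and the columns $v$ of $R$. □

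**Lemma 9.** *(Two Independent Bases) Let $\tau\ge\varepsilon B$, $0\preceq W\preceq\tau^{-2}I$ and $S=I-\tau^2W$. Let $U$ have orthonormal columns, with $J=U^\top WU$ invertible. Suppose $z=WUa+\zeta$, where $|a|\le2B$ and $\mathbb E\zeta\zeta^\top\preceq W$. Suppose $U_i=U+E_i$, where the $E_i$ are $C\varepsilon$-noises and $E_1,E_2,\zeta$ are independent. Put $\tilde a=J^{-1}U^\top z$.*

*Then there is an event $\Omega$ on which $\hat a$ in (5) is defined, and*

$$B^2\Pr[\Omega^c]+\mathbb E\big[|S(U_2\hat a-U\tilde a)|^2\mathbf 1_\Omega\big]\le C\varepsilon^2\Lambda.$$

*Proof.* Write $\rho=\varepsilon^2\operatorname{tr}W\operatorname{tr}J^{-2}$, and note that $\varepsilon^2B^2\|W\|\le1$.

Let $H_0=J^{-1}U^\top W$, so $\|H_0\|_F^2\le\|W\|\operatorname{tr}J^{-1}$. Apply Lemma 8 to $E_1$ and $H_0$, and call the resulting event $\Omega_1$. On it, define

$$Q=U_1(I+H_0E_1)^{-1}J^{-1}=UJ^{-1}+Q',\qquad Q'=(I-UH_0)E_1(I+H_0E_1)^{-1}J^{-1}.$$

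Let $\phi=\|W^{1/2}Q'\|_F^2$. The matrix $W^{1/2}(I-UH_0)$ is an orthogonal projection times $W^{1/2}$, so its squared Frobenius norm is at most $\operatorname{tr}W$. Lemma 8 gives

$$\mathbb E[\phi\mathbf 1_{\Omega_1}]\le C\rho. \tag{9}$$

Put $H=Q^\top W$. Since $U^\top WQ'=0$, we have

$$HU=I,\qquad\|W^{1/2}Q\|_F^2=\operatorname{tr}J^{-1}+\phi,\qquad\|H\|_F^2\le\|W\|(\operatorname{tr}J^{-1}+\phi).$$

Conditionally on $E_1$, apply Lemma 8 to $E_2$ and $H$. Let $\Omega$ be the intersection of the resulting event with $\Omega_1\cap\{\phi\le B^2\}$. By Lemma 8, (9) and Markov's inequality,

$$B^2\Pr[\Omega^c]\le C\varepsilon^2B^2\|W\|(\operatorname{tr}J^{-1}+\rho)+C\rho\le C\varepsilon^2\Lambda.$$

On $\Omega$, the matrices $U_1$ and $Q$ differ by an invertible right factor, which cancels in (5). Hence $\hat a=(I+HE_2)^{-1}\bar a$, where $\bar a=Q^\top z=a+Q^\top\zeta$. Using $\hat a-\bar a=-HE_2\hat a$ and $\bar a-\tilde a=Q'^\top\zeta$, we obtain

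$$U_2\hat a-U\tilde a=UQ'^\top\zeta+(I-UH)E_2(I+HE_2)^{-1}\bar a.$$

The first term contributes at most $C\rho$, by (9). For the second, apply Lemma 8 given $E_1$ and $\zeta$, with $L=S(I-UH)$ and $R=\bar a$. When $\phi\le B^2$ we have $\mathbb E[|\bar a|^2\mid E_1]\le10(B^2+\operatorname{tr}J^{-1})$. So, given $E_1$, the contribution is at most

$$C\varepsilon^2\big(\operatorname{tr}S^2+\|W\|\operatorname{tr}J^{-1}+\|W\|\phi\big)(B^2+\operatorname{tr}J^{-1}).$$

Finally, $\varepsilon^2\|W\|\phi\,(B^2+\operatorname{tr}J^{-1})\le\phi+\varepsilon^2B^2\|W\|\operatorname{tr}J^{-1}$ when $\phi\le B^2$. One more use of (9) completes the proof. □

*Proof of Theorem 7.* Condition as in Lemma 4, on the event $\mathcal E$. We first check that it suffices to prove the bounds with $\widehat D$ in place of $D$. This replacement increases $K$, by (3), and so decreases $\mathcal V_t$. The eigenvalues of $W$, and the nonzero eigenvalues of $S$, are the min–max values of the respective quotients

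$$\frac{\min_b\{|\mathbf Xb|^2+\tau^{-2}\|Pb-u\|_D^2\}}{\|u\|_D^2},\qquad\frac{\tau^{-2}\|Pb\|_D^2}{|\mathbf Xb|^2+\tau^{-2}\|Pb\|_D^2}.$$

Those of $J$ come from restricting the first quotient to $\mathcal U$. Since $D\preceq\widehat D\preceq4D$, each eigenvalue changes by a factor of at most 4. From now on all matrices are formed with $\widehat D$.

The factor $M$ of Lemma 4 does not change $U_2\hat a$, so we may take $U_i=U+E_i$. Write $F\beta=Ua+r$ with $U^\top r=0$. Then $|a|\le2B$ and $|r|\le2\delta\le\tau$. Since $\tau^{-2}F\Gamma G=WF$,

$$z=WUa+\zeta,\qquad\zeta=Wr+\tau^{-2}F\Gamma\mathbf X^\top\xi,\qquad\mathbb E\zeta\zeta^\top\preceq\tau^2W^2+SW=W.$$

So Lemma 9 applies. By (4) and (5), $F(\beta^\circ-\tilde\beta)=S(U_2\hat a-U\tilde a)$.

The matrix $\Sigma_t$ is at most twice its block-diagonal part, so $\|P_t\beta\|_{\Sigma_t}\le\sqrt2B$. Any $\beta^\circ$ that is discarded has $\|P_t\beta^\circ\|_{\Sigma_t}>2\sqrt2B$. Thus replacing it by zero never increases the risk, and the output always has risk at most $CB^2$. It follows that

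$$\sqrt{\mathrm{Risk}_t(\hat\beta)}\le\sqrt{\mathrm{Risk}_t(\tilde\beta)}+\sqrt2\,|S(U_2\hat a-U\tilde a)|\mathbf 1_\Omega+CB\,\mathbf 1_{\Omega^c}.$$

Minkowski's inequality, Theorem 5 and Lemma 9 give (6).

For (7) we may assume $\operatorname{tr}J^{-1}\le B^2$, so that $\varepsilon^2(B^2+\operatorname{tr}J^{-1})\le2\tau^2$. By (4),

$$\mathcal V_t\le2\operatorname{tr}(FK^{-1}F^\top)\le2\tau^2\operatorname{tr}S+2\operatorname{tr}J^{-1}.$$

Now use $S^2\preceq S$ and $\tau^2\|W\|\le1$ in (6).

It remains to treat $\mathcal E^c$ for Gaussian inputs. The output always has risk at most $CB^2(1+m\|Z^+\|^2)$, where $Z$ is the whitened first target batch. For $x\ge1$,

$$\Pr\big[\|Z^+\|\ge ex\sqrt m/(m-p_t+1)\big]\le x^{-(m-p_t)}$$

[Halko et al., 2011, Proposition 10.4]. Hence $\mathbb E[\mathrm{Risk}_t^2]\le CB^4$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $CB^2\Pr[\mathcal E^c]^{1/2}\le C\min\{B^2,|\mathcal T|\tau^2\}$. This is absorbed in (7), because $\operatorname{tr}J^{-1}\ge|\mathcal T|\tau^2$. □

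## 4. Lower Bounds

We now show that all three terms of (7) are needed. Consider standard instances with $G=\operatorname{diag}(G_1,G_2)$, one block per view. The blocks may pool any number of sources and may be arbitrarily ill conditioned. Set $\tau=\varepsilon B$.

The following definitions are made separately in each view $v$. Let $g_1\ge\dots\ge g_p$ be the eigenvalues of $G_v$. Let $W_v=G_v(I+\tau^2G_v)^{-1}$, with eigenvalues $w_i=g_i/(1+\tau^2g_i)$. We require that

$$\text{at least }k\text{ of the }g_i\text{ vanish},\qquad\sum_{i\le k}w_i\le\tfrac12\sum_iw_i. \tag{10}$$

That is, some features are unseen, and the labeled information is not concentrated in $k$ directions.

Choose $\mu_1\ge\dots\ge\mu_k>0$ with $\mu_j\le w_j$. By interlacing, the spectrum of every $k$-dimensional compression of $W_v$ obeys this upper bound. Put

$$\mathcal R_v=\sum_{i=1}^p\frac1{g_i+\tau^{-2}}+\sum_{j=1}^k\frac1{\mu_j}+\varepsilon^2\Big(\sum_{i=1}^pw_i\Big)\sum_{j=1}^k\frac1{\mu_j^2}.$$

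Let $\mathcal P$ be the class of standard instances in which, for each view and each $j$, the compression of $W_v$ to the canonical subspace has $j$-th largest eigenvalue at least $\mu_j/A$.

**Theorem 10.** *(Optimality) If (10) holds in both views and $m\ge Cp/\lambda^2$, then*

$$\inf_{\hat\beta}\sup_{\mathcal P}\mathbb E[\mathrm{Risk}_t(\hat\beta)]\asymp\min\{B^2,\ \mathcal R_1+\mathcal R_2\}.$$

*The estimator of Section 3.3 attains this rate without knowing $k$ or the $\mu_j$.*

The hard instances spread each weakly coupled direction thinly over many shared features, so that its individual entries are hidden by the unlabeled noise.

*Proof.* For the upper bound, all matrices in (5) are block diagonal. Repeat the proof of Theorem 7, applying Lemma 9 to each view and comparing $\widehat D$ with $I$ through $I\preceq\widehat D\preceq4AI$. This bounds the risk by $C\min\{B^2,\mathcal R_1+\mathcal R_2\}$.

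For the lower bound, by symmetry it suffices to obtain $c\min\{B^2,\mathcal R_1\}$. Diagonalize $G_1$ and write $W=W_1$. Small universal constants $c_1,c_2,c_3$ are chosen in that order.

*Step 1: normalizing $\mu$.* If $\sum_j1/\mu_j>c_1B^2$, move $\mu$ linearly toward $(w_1,\dots,w_k)$, stopping when the sum equals $c_1B^2$ or the endpoint is reached. This shrinks $\mathcal P$ and keeps $\mathcal R_1\ge c_1B^2$. We may therefore assume

$$\text{(a) }\sum_j1/\mu_j\le c_1B^2\qquad\text{or}\qquad\text{(b) }\mu_j=w_j\text{ for all }j.$$

Let $\omega=\sum_{i>k}w_i\ge\frac12\operatorname{tr}W$. Call an index $j\in\{2,\dots,k\}$ *weak* if $\mu_j\le\varepsilon^2\omega$, and *strong* otherwise. In case (b) no index is weak, since $\varepsilon^2\omega\le\varepsilon^2pw_k<w_k$. In case (a), the number $r$ of weak indices satisfies

$$r\le c_1\tau^2\omega\le c_1\omega/\|W\|. \tag{11}$$

*Step 2: the prior.* Let $V$ be a $(p-k)\times k$ matrix with independent entries, all zero except the following:

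- $V_{11}=1$, and $V_{i1}\sim N(0,\varepsilon^2)$ for $i\ge2$;
- $V_{jj}=\sqrt{\mu_j/w_j}$ for strong $j$;
- $V_{ij}\sim N(0,\mu_j/\omega)$ for weak $j$ and $i>k$.

Let $\bar U$ be $V$ stacked above $I_k$. Its last $k$ rows correspond to unseen features. Define

$$\nu_j=\max\Big\{\frac1{\mu_j},\frac{\varepsilon^2\omega}{\mu_j^2}\Big\},\qquad\nu=\sum_{j\ge2}\nu_j,\qquad\alpha_j^2=c_3\nu_j\min\{1,B^2/\nu\}.$$

Let $a=(c_2B,\sigma_2\alpha_2,\dots,\sigma_k\alpha_k)$, with independent uniform signs $\sigma_j$.

Fix a $p\times k$ matrix $O$ with orthonormal columns that meets the eigenvalue condition of view 2. In that view's notation and eigenbasis, the columns $\sqrt{\mu_j/w_j}\,e_j+\sqrt{1-\mu_j/w_j}\,e_{p-k+j}$ will do. The instance is

$$X^{(1)}\sim N(0,I),\qquad X^{(2)}=2\lambda O\bar U^\top X^{(1)}+N(0,I),\qquad\beta=(\bar Ua,0).$$

Its canonical subspaces are the ranges of $\bar U$ and $O$. Since $\sigma_{\min}(\bar U)\ge1$, its $k$ nonzero canonical correlations are at least $2\lambda/\sqrt{1+4\lambda^2}\ge\lambda$.

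*Step 3: the instance usually lies in $\mathcal P$.* Let $V'$ consist of columns $2,\dots,k$ of $V$, and put $J'=V'^\top WV'$. On rows $i>k$, the weak columns are rescaled columns of a standard Gaussian matrix $Z$, which we pad with zero rows.

If $r\ge1$, Bernstein's inequality on a $\frac14$-net of the sphere gives $\|Z^\top WZ-\omega I\|\le\omega/2$, except with probability $2\cdot9^re^{-c\omega/\|W\|}$. By (11) this is at most $0.01$. Weak and strong columns have disjoint supports, so outside this exception

$$J'\succeq\tfrac12\operatorname{diag}(\mu_2,\dots,\mu_k).$$

Write the first column of $V$ as $e_1+h$, and let $u=J'^{-1}V'^\top Wh$. In case (a), $\mathbb E[|u|^2\mid V']\le\varepsilon^2\|W\|\operatorname{tr}J'^{-1}\le2c_1$. In case (b), $u=(h_2,\dots,h_k)$ and $\mathbb E|u|^2\le\varepsilon^2k\le1$. Also, $\|V\|\le2+|h|+\varepsilon\|Z\|$ has bounded mean. By Markov's inequality there is an event $\mathcal G$, of probability at least $23/24$, on which the bound on $J'$ holds and $|u|+\|\bar U\|\le C$.

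For $x=(x_1,x')$, projecting onto the range of $W^{1/2}V'$ gives

$$x^\top\bar U^\top W\bar Ux=w_1x_1^2+|W^{1/2}(hx_1+V'x')|^2\ge w_1x_1^2+\|x'+ux_1\|_{J'}^2.$$

The map $x\mapsto(x_1,x'+ux_1)$ has an inverse of norm at most $1+|u|$. By the min–max principle, on $\mathcal G$ the compression of $W$ to the range of $\bar U$ has $j$-th eigenvalue at least $c\mu_j$.

On $\mathcal G$ we also have $I\preceq D\preceq CI$, and $\|\beta\|_D\le B$ for small $c_2,c_3$. So the instance lies in $\mathcal P$ once $A$ is large. Moreover, $\Sigma_t$ has a block-triangular factor with identity diagonal and bounded off-diagonal block. Hence $\mathrm{Risk}_t(b)\ge c|b-\beta|^2$, and it suffices to bound $\mathbb E[|\hat\beta-\beta|^2\mathbf 1_{\mathcal G}]$ from below.

*Step 4: a simpler experiment.* The unlabeled design $\mathbf X_1$ of view 1 is independent of the parameters, and $\|\mathbf X_1\|\le7\sqrt m$ with probability at least $\frac12$. Fix such a design. The informative part of view 2 is $2\lambda\mathbf X_1\bar U$ plus standard Gaussian noise. It can be simulated from

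$$\widehat V=V+(\varepsilon/14)\,Z',\qquad Z'\text{ standard Gaussian},$$

by appending $I_k$, multiplying by $2\lambda\mathbf X_1$ and adding the missing independent noise. The labels reduce to $y_i=\sqrt{g_i}(Va)_i+N(0,1)$ for $i\le p-k$. At the cost of a factor 2, we may assume the learner observes $(\widehat V,y)$.

*Step 5: the first term.* Reveal $V'$ and the signs. For $2\le i\le p-k$, the coordinate $\beta_i$ is then $c_2BV_{i1}$ plus a known number. The posteriors of these coordinates are independent Gaussians with variances $(g_i+197/(c_2\tau)^2)^{-1}$.

By Anderson's inequality and the Paley–Zygmund inequality, the squared error of any estimate is at least half the sum of these variances with probability at least $1/12$. Since $\Pr[\mathcal G^c]\le1/24$,

$$\mathbb E[|\hat\beta-\beta|^2\mathbf 1_{\mathcal G}]\ge c\sum_{i=2}^{p-k}\frac1{g_i+\tau^{-2}}. \tag{12}$$

*Step 6: the other two terms.* Now reveal nothing, and use Assouad's argument on the signs. The law of $\widehat V$ does not depend on them. Let $\bar V=\mathbb E[V\mid\widehat V]$. Given $\widehat V$ and the signs, the $y_i$ are independent Gaussians with means $\sqrt{g_i}(\bar Va)_i$ and variances free of the signs. For $i\ge2$, uncertainty about $V_{i1}$ makes the variance at least $1+g_i(c_2\tau)^2/197$. The label $y_1$ does not depend on the signs.

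Two sign vectors that differ only at $j$ therefore give laws with Kullback–Leibler divergence at most

$$C\alpha_j^2\sum_iw_i\,\mathbb E\bar V_{ij}^2.$$

For strong $j$, the sum equals $\mu_j$. For weak $j$, Gaussian conditioning gives $\mathbb E\bar V_{ij}^2\le196(\mu_j/\omega)^2/\varepsilon^2$ on rows $i>k$, so the sum is at most $196\mu_j^2/(\varepsilon^2\omega)$. In both cases the divergence is at most $C\alpha_j^2/\nu_j\le Cc_3\le\frac12$. By Pinsker's inequality, any guess of $\sigma_j$ is wrong with probability at least $\frac14$.

The last $k$ coordinates of $\bar Ua$ equal $a$. Guess the signs from the corresponding coordinates of $\hat\beta$, and let $\ell$ be the sum of $\alpha_j^2$ over wrong guesses. Then $\ell\le|\hat\beta-\beta|^2$ and $\ell\le\sum_{j\ge2}\alpha_j^2$. Hence

$$\mathbb E[|\hat\beta-\beta|^2\mathbf 1_{\mathcal G}]\ge\Big(\frac14-\frac1{24}\Big)\sum_{j\ge2}\alpha_j^2\ge c\min\{B^2,\nu\}. \tag{13}$$

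The $\nu_j$ are nondecreasing and $k\ge2$, so $\nu\ge\frac12\sum_{j\ge1}\nu_j$. Thus $\nu$ dominates the last two terms of $\mathcal R_1$ up to a constant. The $k+1$ coordinates omitted from (12) contribute at most $(k+1)\tau^2\le2\sum_j1/\mu_j$ to $\mathcal R_1$. Together, (12) and (13) give the lower bound $c\min\{B^2,\mathcal R_1\}$. □

**Remark 1.** *(Scope)* Theorem 7 allows any identifiable design and learned projections on any set of domains. Theorem 10 proves optimality when only the target is reduced, $k\ge2$, and the design is block diagonal and satisfies (10). We do not claim optimality outside these conditions. Lemma 4 uses both the gap between zero and $\lambda$ and the linear conditional means in Assumption 3. Theorem 5 needs neither.
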